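\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\Cs}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\bx}{\bs{x}}
\newcommand{\by}{\bs{y}}
\newcommand{\bv}{\bs{v}}
\newcommand{\bl}{\bs{\lambda}}
\newcommand{\bpi}{\bs{\pi}}
\newcommand{\hx}{\hat{\bs{x}}}
\newcommand{\hv}{\hat{\bs{v}}}
\newcommand{\hl}{\hat{\bs{\lambda}}}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\UB}{\mathrm{UB}}

\title{On the Finite Convergence of Disjunctive Cutting Planes\\
under Decision-Dependent Distributional Ambiguity}
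\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rahimian and Mehrotra (2026) proposed a disjunctive cutting-plane algorithm for
two-stage distributionally robust programs with a decision-dependent ambiguity
set and nonconvex recourse. Their main theorem asserts that it finds an
$\epsilon$-optimal solution in finitely many iterations. We show that this
theorem is false as stated: on an instance with one first-stage variable and one
scenario, the algorithm never stops, and all its iterates can remain far from
optimal. We then prove two corrected statements by one short argument. If the
master problem receives each disjunction itself, in place of a linear inequality
derived from it, finite convergence holds under the original assumptions. If the
linear cuts are kept and normalized on the epigraph variable, it holds when the
first-stage variables in the recourse objective are binary. The argument uses
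only linear programming and the pigeonhole principle, and it bounds the number
of iterations.
\end{abstract}

\section{Introduction}

In decision-dependent distributionally robust optimization (DRO), a first-stage
decision changes the set of distributions against which it is evaluated. A
decision such as a price may also change the second-stage costs, and then the
recourse function is nonconvex. For such problems, \citet{RM26} build at each
iterate a union of polyhedra that contains the epigraph of a scenario function,
and they add to a master problem a linear inequality valid for this union. Their
Theorem~2 asserts that this method produces an $\epsilon$-optimal solution after
finitely many iterations, for any compact mixed-integer first stage. Its proof
passes through the continuity of set-valued maps and three nested subsequences.
Is there an elementary proof? And do linear inequalities retain enough of the
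disjunction to close the gap?

The answer to the second question is no, so \emph{the theorem cannot be proved
as stated}. In this paper, we give a counterexample and an elementary proof of
corrected statements. The main one keeps the hypotheses and the conclusion of
the theorem, but it changes the step of the algorithm that adds a cut.

\subsection{A Representative Example}
\label{sec:example}

Let $\Cs{X}$ be either $[0,2]$ or $\{0,1,2\}$, and consider
\begin{equation}
\label{eq:example}
\min_{x\in\Cs{X}}\ x^2-2x+h(x),\qquad
h(x)=\min_{\by\ge\bs{0}}\{2xy_1+(4-2x)y_2 : y_1+y_2=1\}.
\end{equation}
Here $h(x)=2\min\{x,2-x\}$, so the objective equals $(1-|x-1|)^2$ and the
optimal value is $0$. Since $h(0)=h(2)=0$, every affine underestimator of $h$ is
nonpositive at $x=1$. A master problem built from linear cuts therefore has
value at most $-1$, however many cuts it contains.

\subsection{Contributions}

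\begin{itemize}[leftmargin=*]
\item We verify that \eqref{eq:example} refutes Theorem~2 of \citet{RM26}, and
we locate the invalid step in its proof (Theorem~\ref{thm:false} and
Remark~\ref{rem:gap}).
\item We prove finite convergence, with an iteration bound and no additional
assumption, when the disjunction is imposed in the master problem
(Theorem~\ref{thm:main}).
\item We show that the same proof covers the original linear cuts, under one of
the two original normalizations, if the first-stage variables in the recourse
objective are binary (Theorem~\ref{thm:binary}). The example shows that one
continuous or general integer variable there is already too many.
\end{itemize}

\subsection{Literature Review}

\subsubsection{Linear Cuts for Nonconvex Recourse}
The cuts of \citet{RM26}, whose paper follows an earlier preprint \citep{RM24},
come from the disjunctive programming of \citet{Balas98}. It is well known that
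linear cuts recover at most a convex envelope. \citet[Section~2.1]{ACC22}
illustrate this with a concave piecewise-linear function, and
\eqref{eq:example} is an instance of the same obstruction. \citet{ZAS19} showed
that linear cuts can nevertheless be tight at binary points. \citet{KB25} gave
an exact method for recourse problems whose objective and constraints both
depend on a binary first stage. Theorem~\ref{thm:binary} rests on the same
property of binary points.

\subsubsection{Nonconvex Cuts}
Minimizing a Lagrangian over the bounds of bilinearly connected variables, and
treating the resulting regions separately, is the idea of the primal-relaxed
dual method of \citet{FV93}, who proved its finite $\epsilon$-convergence. Our
corrected step returns to that idea. The convergence argument for tight and
uniformly Lipschitz cuts goes back to \citet{Kelley60}, \citet{Piyavskii72}, and
\citet{Shubert72}. The version closest to ours is that of
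\citet[Section~2.2]{ACC22}, who solve the master problem exactly and obtain
Lipschitz value functions from Hoffman's lemma. \citet{ZS22} proved iteration
bounds of the type given here, and \citet{DX24} developed a further family of
tight nonlinear cuts.

\subsubsection{Distinguishing Features of this Work}
We claim no novelty for the convex-envelope obstruction or for the Lipschitz-cut
principle. The simplification lies in Lemma~\ref{lem:cut}, where one
weak-duality inequality shows both that a cut is valid and that its slope is
bounded, even if the optimal multipliers are unbounded. This removes the need
for the stability theorems of \citet{Wets85} and \citet{Meyer70}, on which
\citet{RM26} rely, and for Hoffman's lemma. We take no limits and require no
continuity of the ambiguity set. No result of the papers above is used without
proof in establishing our three theorems.

\subsection{Organization}

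Section~\ref{sec:form} states the problem, and Section~\ref{sec:reform} recalls
its two-stage reformulation. Section~\ref{sec:alg} contains the algorithm and
the three theorems, and Section~\ref{sec:concl} concludes. The proofs appear in
the Electronic Companion (EC) that follows.

\medskip
\noindent\textbf{Notation.}
We write $[n]=\{1,\dots,n\}$. The symbols $\|\cdot\|$ and $\|\cdot\|_1$ denote
the maximum norm and the $\ell_1$ norm. LP stands for linear program, and all
boxes are compact.

\section{Problem Formulation}
\label{sec:form}

Let $\ol{\Cs{X}}=\{\bx\in\R^{n_x}_+:\bs{A}\bx\ge\bs{d}\}$, and suppose that
$\Cs{X}=\ol{\Cs{X}}\cap(\mathbb{Z}^{n_1}\times\R^{n_x-n_1})$ is nonempty and
compact. The problem is
\begin{equation}
\label{eq:dro}
z^*=\inf_{\bx\in\Cs{X}}\Phi(\bx),\qquad
\Phi(\bx)=\bs{c}^\top\bx+\bx^\top\bs{C}\bx
+\max_{\bs{p}\in\Cs{P}(\bx)}\sum_{\omega\in[N]}p_\omega h_\omega(\bx).
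\end{equation}
A point $\bx\in\Cs{X}$ is $\epsilon$-optimal if $\Phi(\bx)\le z^*+\epsilon$.
Assumptions (A1)--(A4) below are those of \citet{RM26}, and (A1)--(A3) are in
force throughout.

\subsection{Ambiguity Set}

Given bounds $0\le\ul{p}_\omega\le\ol{p}_\omega$, vectors
$\bs{g}_\omega\in\R^s$, and a map $\bs{\vartheta}:\Cs{X}\to\R^s$, let
\[
\Cs{P}(\bx)=\Big\{\bs{p}\in\R^N:\
\ul{p}_\omega\le p_\omega\le\ol{p}_\omega,\ \omega\in[N],\quad
\sum_{\omega\in[N]}p_\omega\bs{g}_\omega\le\bs{\vartheta}(\bx)\Big\}.
\]
Two of the last $s$ inequalities express $\sum_\omega p_\omega=1$.

\medskip
\noindent\textbf{A1 (Finite Sample Space)} The scenario set $[N]$ is finite and
does not depend on $\bx$.

\noindent\textbf{A2 (Nonempty Ambiguity Set)} $\Cs{P}(\bx)\neq\emptyset$ for all
$\bx\in\Cs{X}$.

\subsection{Recourse Function}

The cost of scenario $\omega$ is
\[
h_\omega(\bx)=\min_{\by\in\Cs{Y}_\omega(\bx)}
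(\bs{q}_\omega+\bs{L}_\omega^\top\bx)^\top\by,\qquad
\Cs{Y}_\omega(\bx)=\{\by\ge\bs{0}:
\bs{D}_\omega\by\ge\bs{B}_\omega\bx+\bs{b}_\omega\}.
\]

\noindent\textbf{A3 (Complete Recourse)} $\Cs{Y}_\omega(\bx)$ is nonempty and
bounded for all $\bx\in\R^{n_x}$ and $\omega\in[N]$.

\medskip
Fix a box $\Cs{X}^+\supseteq\Cs{X}+[-1,1]^{n_x}$. The polyhedron
$\{(\bx,\by):\bx\in\Cs{X}^+,\ \by\in\Cs{Y}_\omega(\bx)\}$ is bounded, because
each of its recession directions has the form $(\bs{0},\bs{r})$ with $\bs{r}$ a
recession direction of the bounded set $\Cs{Y}_\omega(\bx)$. Hence there is a
constant $H$ with
\begin{equation}
\label{eq:H}
|(\bs{q}_\omega+\bs{L}_\omega^\top\hx)^\top\by|\le H
\qquad\text{for all }\hx\in\Cs{X},\ \bx\in\Cs{X}^+,\
\by\in\Cs{Y}_\omega(\bx),\ \omega\in[N].
\end{equation}
In particular, $|h_\omega|\le H$ on $\Cs{X}$. For the same reason, we may fix a
box $\Cs{U}_\omega=[\ul{\by}_\omega,\ol{\by}_\omega]$ that contains
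$\Cs{Y}_\omega(\bx)$ for all $\bx\in\Cs{X}$.

\begin{remark}
\label{rem:A3}
\citet{RM26} require both complete recourse and a bounded feasible set for
$\bx\in\R^{n_x}$, and (A3) spells out how we read this. Complete recourse cannot
here mean feasibility for every right-hand side. That would give some
$\by\ge\bs{0}$ with $\bs{D}_\omega\by>\bs{0}$, which is a nonzero recession
direction of $\Cs{Y}_\omega(\bx)$, and no instance would satisfy the assumption.
\hfill$\blacksquare$
\end{remark}

\section{Two-Stage Reformulation}
\label{sec:reform}

For $\bv=(\bx,\bl)\in\Cs{X}\times\R^s_+$, define
\[
f(\bv)=\bs{c}^\top\bx+\bx^\top\bs{C}\bx+\bl^\top\bs{\vartheta}(\bx),\qquad
G_\omega(\bv)=\max_{\ul{p}_\omega\le\sigma\le\ol{p}_\omega}
\sigma\big(h_\omega(\bx)-\bl^\top\bs{g}_\omega\big),
\]
and let $F=f+\sum_\omega G_\omega$. The next statement is due to
\citet[Theorem~1 and Lemma~EC.3]{RM26}. Section~\ref{ec:reform} gives a
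condensed form of their proof.

\begin{proposition}
\label{prop:reform}
We have $\Phi(\bx)\le F(\bx,\bl)$ for all $\bx\in\Cs{X}$ and $\bl\ge\bs{0}$.
Moreover, there is a box $\Cs{L}=[0,\ol{\lambda}]^s$ such that
$\inf_{\Cs{X}\times\Cs{L}}F=z^*$.
\end{proposition}

Fix any such box. Put $\Cs{V}=\Cs{X}\times\Cs{L}$, let $\Delta$ be the diameter
of $\Cs{V}$, and let $\Cs{R}=\ol{\Cs{X}}\times\R^s_+$.

\section{An Exact Cutting-Plane Algorithm}
\label{sec:alg}

The master problem replaces $G_\omega(\bv)$ by a variable $\theta_\omega$:
\begin{equation}
\label{eq:master}
z^t=\inf\Big\{f(\bv)+\sum_{\omega\in[N]}\theta_\omega:
(\bv,\bs{\theta})\in\Cs{S}^t\Big\}.
\end{equation}
Here $\Cs{S}^t$ consists of the points of $\Cs{V}\times\R^N$ that satisfy the
cuts collected so far. A cut is \emph{valid} if it holds whenever
$\bv\in\Cs{V}$ and $\theta_\omega\ge G_\omega(\bv)$ for all $\omega$.

\medskip
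\noindent\textbf{A4 ($\epsilon$-Optimal Global Solver)} An oracle solves
problems of the form \eqref{eq:master} over mixed-integer sets to any prescribed
positive absolute tolerance.

\subsection{Lagrangian Dual Formulation}

At a point $\hv=(\hx,\hl)\in\Cs{V}$, the subproblem of scenario $\omega$ is the
LP
\begin{equation}
\label{eq:dual}
\max_{\bpi\ge\bs{0},\ \ul{p}_\omega\le\sigma\le\ol{p}_\omega}
\big\{\bpi^\top(\bs{B}_\omega\hx+\bs{b}_\omega)-\sigma\hl^\top\bs{g}_\omega:\
\bs{D}_\omega^\top\bpi\le\sigma(\bs{q}_\omega+\bs{L}_\omega^\top\hx)\big\}.
\end{equation}
An optimal solution $(\bpi,\sigma)$ defines the concave piecewise-linear
function
\begin{equation}
\label{eq:Q}
Q_\omega(\bv)=\bpi^\top(\bs{B}_\omega\bx+\bs{b}_\omega)
-\sigma\bl^\top\bs{g}_\omega
+\sigma\min_{\by\in\Cs{U}_\omega}(\bx-\hx)^\top\bs{L}_\omega\by.
\end{equation}
Its epigraph
$\Cs{T}_\omega=\{(\bv,\theta_\omega):\bv\in\Cs{R},\
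\theta_\omega\ge Q_\omega(\bv)\}$
is a union of polyhedra indexed by the vertices of $\Cs{U}_\omega$. This is the
disjunctive set of \citet{RM26}. Let
\[
K=\max_{\omega\in[N]}\ \ol{p}_\omega\Big(2H+\|\bs{g}_\omega\|_1
+\max_{\by\in\Cs{U}_\omega}\|\bs{L}_\omega\by\|_1\Big).
\]

\begin{lemma}
\label{lem:cut}
For all $\hv\in\Cs{V}$ and $\omega\in[N]$, problem \eqref{eq:dual} has an
optimal solution. For every such solution,
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $Q_\omega(\hv)=G_\omega(\hv)$,
\item $Q_\omega\le G_\omega$ on $\Cs{V}$, and
\item $Q_\omega$ is $K$-Lipschitz.
\end{enumerate}
\end{lemma}

\subsection{Linear and Disjunctive Cuts}

We compare two ways to use $\Cs{T}_\omega$ at a master solution
$(\hv,\hat{\bs{\theta}})$.

\begin{description}
\item[Rule L (linear cut).] Add a linear inequality that holds on
$\Cs{T}_\omega$ and is violated by $(\hv,\hat\theta_\omega)$, if there is one.
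\item[Rule D (disjunction).] Add the constraint
$\theta_\omega\ge Q_\omega(\bv)$, if it is violated by
$(\hv,\hat\theta_\omega)$.
\end{description}
Both rules produce valid cuts, by Lemma~\ref{lem:cut}(ii).

\begin{algo}
\label{alg}
Take $\epsilon>0$, a point $(\bv^0,\bs{\theta}^0)\in\Cs{V}\times\R^N$, and a set
$\Cs{S}^0$ given by finitely many valid linear cuts. For $t=1,2,\dots$:
\begin{enumerate}[nosep]
\item For each $\omega$, solve \eqref{eq:dual} at $\bv^{t-1}$, let
$Q_\omega^{t-1}$ be the function \eqref{eq:Q}, and apply the chosen rule at
$(\bv^{t-1},\bs{\theta}^{t-1})$. Adding the resulting cuts to $\Cs{S}^{t-1}$
gives $\Cs{S}^t$.
\item Set $\UB_t=\min_{0\le k<t}F(\bv^k)$.
\item Find an $\epsilon/2$-optimal solution $(\bv^t,\bs{\theta}^t)$ of
\eqref{eq:master}, and set $\LB_t=f(\bv^t)+\sum_\omega\theta^t_\omega$.
\item If $\UB_t\le\LB_t+\epsilon/2$, stop and return an iterate that attains
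$\UB_t$.
\end{enumerate}
\end{algo}

With Rule~L, this is Algorithm~1 of \citet{RM26}, where the inequality is
selected by a cut-generation LP. The only difference is that we return the best
evaluated iterate, whereas they return the last master solution, which has not
been evaluated. Step~3 presupposes, there as here, that the first master problem
is bounded below. Choosing $\theta^0_\omega$ low enough that every scenario
receives a cut ensures this, since $f\ge z^*-\sum_\omega G_\omega$ is bounded
below on $\Cs{V}$. As the cuts are valid and are never removed, both rules give
\begin{equation}
\label{eq:bounds}
z^1\le z^2\le\dots\le z^*,\qquad z^t\le\LB_t\le z^t+\epsilon/2.
\end{equation}

\begin{theorem}
\label{thm:false}
For either choice of $\Cs{X}$, problem \eqref{eq:example} is an instance of
\eqref{eq:dro} that satisfies \textup{(A1)--(A3)}. On this instance, for
$0<\epsilon<1$, Algorithm~\ref{alg} with Rule~L never stops, however the
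initialization, multipliers, cuts, and oracle answers are chosen. For
$\epsilon\le1/8$, there is an initialization from which no iterate is
$\epsilon$-optimal.
\end{theorem}

\begin{remark}
\label{rem:gap}
The last paragraph of the proof in \citet[Section~EC.3]{RM26} infers that the
next iterate satisfies the Lagrangian inequality of some disjunct, on the ground
that it satisfies a cut valid for the convex hull of $\Cs{T}_\omega$. Validity
gives only the reverse implication, that points of a disjunct satisfy the cut.
Under Rule~D, later iterates lie in each added disjunction by construction.
\hfill$\blacksquare$
\end{remark}

We now state the corrected theorem. Let
\[
m=\lfloor 1+8NK\Delta/\epsilon\rfloor,\qquad M=Nm^{n_x+s}.
\]

\begin{theorem}
\label{thm:main}
Under \textup{(A1)--(A4)}, for every $\epsilon>0$, Algorithm~\ref{alg} with
Rule~D stops within $2M+3$ iterations and returns an $\epsilon$-optimal solution
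of \eqref{eq:dro}.
\end{theorem}

\begin{remark}
Rule~D needs no stronger oracle than Rule~L. Choosing one disjunct for each cut
writes $\Cs{S}^t$ as a finite union of sets defined by linear cuts, and one can
call the oracle on each set and keep the best answer. Alternatively, one call
suffices after adding binary variables. Let $w_j$ be the $j$th entry of
$\bs{L}_\omega^\top(\bx-\hx)$, and let
$\Gamma\ge(\ol{y}_{\omega,j}-\ul{y}_{\omega,j})|w_j|$ for all $j$ and
$\bx\in\Cs{X}$. The minimum in \eqref{eq:Q} equals
$\sum_j\min\{\ul{y}_{\omega,j}w_j,\ol{y}_{\omega,j}w_j\}$. Since $\sigma\ge0$,
it may be replaced in the cut by $\sum_j\eta_j$, where
\[
\eta_j\ge\ul{y}_{\omega,j}w_j-\Gamma\beta_j,\qquad
\eta_j\ge\ol{y}_{\omega,j}w_j-\Gamma(1-\beta_j),\qquad\beta_j\in\{0,1\}.
\]
Thus the correction costs one binary variable per cut and per nonzero column of
$\bs{L}_\omega$, and it dispenses with the cut-generation LP. The constants $H$
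and $K$ enter only the analysis. \hfill$\blacksquare$
\end{remark}

Finally, we return to linear cuts. We say that Rule~L uses \emph{deepest cuts}
if it selects an affine function $\ell$ that maximizes $\ell(\hv)$ subject to
$\ell\le Q_\omega$ on $\Cs{R}$, and adds $\theta_\omega\ge\ell(\bv)$ when this
inequality is violated. This amounts to fixing the coefficient of
$\theta_\omega$ in the cut-generation LP, which is the first of the two
normalizations in \citet[Section~EC.2]{RM26}.\footnote{Their cone is printed
with the constraints $\delta_{\theta,q}\le\alpha_{\theta,\omega}$. Since
$\theta_\omega$ is free in sign, we read these as equalities. As printed, the
cone gives inequalities that hold on $\Cs{T}_\omega\cap\{\theta_\omega\ge0\}$.
Theorem~\ref{thm:false} holds under either reading, because its proof tests the
cuts only at points with $\theta_\omega=0$.}
Let $\Cs{I}$ be the set of indices $i$ such that row $i$ of some
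$\bs{L}_\omega$ is nonzero, and let $\nu$ be the number of nonempty faces of the
polyhedron $\Cs{R}$.

\begin{theorem}
\label{thm:binary}
Suppose that \textup{(A1)--(A4)} hold and that, for each $i\in\Cs{I}$, the
variable $x_i$ is integer and $0\le x_i\le1$ on $\ol{\Cs{X}}$. Then, for every
$\epsilon>0$, Algorithm~\ref{alg} with Rule~L and deepest cuts stops within
$2\nu M+3$ iterations and returns an $\epsilon$-optimal solution of
\eqref{eq:dro}.
\end{theorem}

The variables outside $\Cs{I}$ may be continuous or general integer, and they
may affect both $\Cs{P}(\bx)$ and $\Cs{Y}_\omega(\bx)$. Convex recourse with
$\bs{L}_\omega=\bs{0}$ is the case $\Cs{I}=\emptyset$.

\section{Conclusion}
\label{sec:concl}

The Lagrangian functions \eqref{eq:Q} are valid, tight, and uniformly Lipschitz,
and these three facts give finite convergence by counting. Passing to a linear
cut can destroy tightness, which is why Theorem~2 of \citet{RM26} fails.
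Tightness survives if the disjunction is kept, or if the variables in the
recourse objective are binary. The counterexample does not affect their
reformulation, nor the bounds certified by any run that does stop. We have not
tested Rule~D numerically, and the practical cost of its larger master problems
remains to be measured.

\bigskip
\begin{center}\Large\bfseries Electronic Companion\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{EC.\arabic{section}}

\section{Proof for the Problem Reformulation}
\label{ec:reform}

\begin{proof}[Proof of Proposition~\ref{prop:reform}]
Fix $\bx\in\Cs{X}$. The maximization in \eqref{eq:dro} is a feasible and bounded
LP, so its value equals
\[
\min_{\bl,\bs{\gamma},\bs{\mu}\ge\bs{0}}
\Big\{\bl^\top\bs{\vartheta}(\bx)
+\sum_{\omega}(\ol{p}_\omega\gamma_\omega-\ul{p}_\omega\mu_\omega):\
\bl^\top\bs{g}_\omega+\gamma_\omega-\mu_\omega=h_\omega(\bx),\
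\omega\in[N]\Big\}.
\]
For fixed $\bl$, the minimum of the $\omega$th summand is $G_\omega(\bx,\bl)$.
Hence $\Phi(\bx)=\min_{\bl\ge\bs{0}}F(\bx,\bl)$. The displayed LP has an optimal
basic solution, and its constraint matrix does not depend on $\bx$. That
solution is therefore the image of $(h_\omega(\bx))_\omega\in[-H,H]^N$ under one
of finitely many fixed linear maps, so it is bounded uniformly in $\bx$.
\end{proof}

\section{Proofs of Section~\ref{sec:alg}}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
We drop the index $\omega$.

(i) For fixed $\sigma\ge0$, LP duality and (A3) show that the maximum of
$\bpi^\top(\bs{B}\hx+\bs{b})$ over the feasible $\bpi$ in \eqref{eq:dual} is
attained and equals $\sigma h(\hx)$. Hence \eqref{eq:dual} attains its value
$G(\hv)$. Every optimal solution satisfies $Q(\hv)=G(\hv)$ and
$\bpi^\top(\bs{B}\hx+\bs{b})=\sigma h(\hx)$.

The other two parts follow from the weak-duality inequality
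\begin{equation}
\label{eq:weak}
\bpi^\top(\bs{B}\bx+\bs{b})\le\bpi^\top\bs{D}\by
\le\sigma(\bs{q}+\bs{L}^\top\hx)^\top\by
\qquad\text{for all }\bx\in\R^{n_x},\ \by\in\Cs{Y}(\bx).
\end{equation}

(ii) Given $\bv=(\bx,\bl)\in\Cs{V}$, take $\by$ optimal for $h(\bx)$. Then
$\by\in\Cs{U}$, and \eqref{eq:weak} gives
\[
Q(\bv)\le\sigma\big[(\bs{q}+\bs{L}^\top\hx)^\top\by-\bl^\top\bs{g}
+(\bx-\hx)^\top\bs{L}\by\big]
=\sigma\big[h(\bx)-\bl^\top\bs{g}\big]\le G(\bv).
\]

(iii) Given $\|\bs{u}\|\le1$, use (A3) to pick $\by\in\Cs{Y}(\hx+\bs{u})$.
Subtract $\bpi^\top(\bs{B}\hx+\bs{b})=\sigma h(\hx)$ from \eqref{eq:weak} at
$\bx=\hx+\bs{u}$. By \eqref{eq:H}, this gives
$\bpi^\top\bs{B}\bs{u}\le2\sigma H$. The three terms of \eqref{eq:Q} thus have
Lipschitz constants $2\sigma H$, $\sigma\|\bs{g}\|_1$, and
$\sigma\max_{\by\in\Cs{U}}\|\bs{L}\by\|_1$, whose sum is at most $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:false}]
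Take $\ol{\Cs{X}}=[0,2]$, $c=-2$, $C=1$, $N=1$, $\ul{p}=\ol{p}=1$, and
$\bs{g}=\bs{\vartheta}(x)=(1,-1)^\top$. Take $\bs{q}=(0,4)^\top$,
$\bs{L}=(2,-2)$, and $\bs{B}=\bs{0}$, and write $y_1+y_2=1$ as two inequalities.
This gives \eqref{eq:example}. Assumptions (A1)--(A3) hold, since
$\Cs{P}(x)=\{1\}$ and $\Cs{Y}(x)$ is a fixed segment. Moreover,
\[
f=x^2-2x+\lambda_1-\lambda_2,\qquad G=h(x)-\lambda_1+\lambda_2,\qquad
F=\Phi=(1-|x-1|)^2.
\]

The points $(x,\bl,\theta)=(0,\bs{0},0)$ and $(2,\bs{0},0)$ satisfy
$\theta=G(x,\bl)$, so they satisfy every valid cut. Under Rule~L all cuts are
linear, so the midpoint $(1,\bs{0},0)$ belongs to every $\Cs{S}^t$. Hence
$z^t\le-1$, and \eqref{eq:bounds} gives
\[
\LB_t+\epsilon/2\le-1+\epsilon<0\le\UB_t.
\]
The stopping test therefore fails at every iteration.

Now let $\epsilon\le1/8$ and $x^0=1$, and include in $\Cs{S}^0$ the cut
$\theta+\lambda_1-\lambda_2\ge0$, which is valid because $h\ge0$ on $\Cs{X}$.
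For $t\ge1$, we obtain $(x^t-1)^2-1\le\LB_t\le-1+\epsilon/2$. Thus every iterate
has $|x^t-1|\le1/4$ and $\Phi(x^t)\ge9/16$, whereas $z^*=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If the algorithm stops at iteration $t$ and returns $(\bx,\bl)$, then
Proposition~\ref{prop:reform} and \eqref{eq:bounds} give
$\Phi(\bx)\le\UB_t\le\LB_t+\epsilon/2\le z^*+\epsilon$.

Suppose that it does not stop within $2M+3$ iterations. Call $t\in[2M+2]$
\emph{$\omega$-bad} if $G_\omega(\bv^t)-\theta^t_\omega>\epsilon/(4N)$. If $k<t$
are both $\omega$-bad, then the cut formed at $\bv^k$ was added, so
\begin{equation}
\label{eq:key}
\theta^t_\omega\ge Q^k_\omega(\bv^t).
\end{equation}
Put $r=\|\bv^t-\bv^k\|$. Lemma~\ref{lem:cut} and \eqref{eq:key} give
\[
G_\omega(\bv^t)=Q^t_\omega(\bv^t)\le Q^t_\omega(\bv^k)+Kr
\le G_\omega(\bv^k)+Kr=Q^k_\omega(\bv^k)+Kr\le\theta^t_\omega+2Kr.
\]
Hence $2Kr>\epsilon/(4N)$, which forces $r>\Delta/m$. Cover $\Cs{V}$ by
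$m^{n_x+s}$ cubes of side $\Delta/m$. Each cube contains $\bv^t$ for at most one
$\omega$-bad index $t$, so at most $M$ indices are bad for some $\omega$.

Among the $M+1$ pairs $\{1,2\},\dots,\{2M+1,2M+2\}$, some pair $\{t,t+1\}$
therefore has no bad index. For $j\in\{t,t+1\}$ we have
$F(\bv^j)\le\LB_j+\epsilon/4$, and the failed test at iteration $j+1$ gives
\[
\LB_{j+1}<\UB_{j+1}-\epsilon/2\le F(\bv^j)-\epsilon/2\le\LB_j-\epsilon/4.
\]
With \eqref{eq:bounds}, this yields
$\LB_{t+2}<\LB_t-\epsilon/2\le z^t\le z^{t+2}\le\LB_{t+2}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
Let $\hv\in\Cs{V}$, and let $a(\bv)$ be the sum of the first two terms of
\eqref{eq:Q}. For $i\in\Cs{I}$, the function $|x_i-\hat{x}_i|$ equals either
$x_i$ or $1-x_i$ throughout $\Cs{R}$. Hence
$a(\bv)-K\sum_{i\in\Cs{I}}|x_i-\hat{x}_i|$ is affine on $\Cs{R}$. It is at most
$Q_\omega$ there, with equality at $\hv$. So deepest cuts exist, and each
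deepest cut $\ell$ satisfies $\ell(\hv)=Q_\omega(\hv)=G_\omega(\hv)$.

Let $\Cs{F}$ be the face of $\Cs{R}$ whose relative interior contains $\hv$. An
affine function that is nonnegative on $\Cs{F}$ and zero at $\hv$ vanishes on
$\Cs{F}$. Applied to $|x_i-\hat{x}_i|$ for $i\in\Cs{I}$, this shows that
$Q_\omega=a$ on $\Cs{F}$. Applied next to $a-\ell$, it shows that
$\ell=Q_\omega$ on $\Cs{F}$.

Consequently, if $k$ is $\omega$-bad, then the cut formed at $\bv^k$ is added,
and \eqref{eq:key} holds for each $t>k$ such that $\bv^k$ and $\bv^t$ lie in the
relative interior of the same face. The proof of Theorem~\ref{thm:main} used
Rule~D only to obtain \eqref{eq:key}. Its count now gives at most $M$ bad
indices per face, hence at most $\nu M$ in total, and the rest of that proof
applies with $\nu M$ in place of $M$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Ahmed et~al.(2022)]{ACC22}
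Ahmed S, Cabral FG, Freitas Paulo da Costa B (2022) Stochastic Lipschitz dynamic
programming. \emph{Math. Programming} 191:755--793. Section numbers refer to
arXiv:1905.02290.

\bibitem[Balas(1998)]{Balas98}
Balas E (1998) Disjunctive programming: Properties of the convex hull of
feasible points. \emph{Discrete Appl. Math.} 89:3--44.

\bibitem[Deng and Xie(2024)]{DX24}
Deng H, Xie W (2024) On the ReLU Lagrangian cuts for stochastic mixed integer
programming. arXiv:2411.01229.

\bibitem[Floudas and Visweswaran(1993)]{FV93}
Floudas CA, Visweswaran V (1993) Primal-relaxed dual global optimization
approach. \emph{J. Optim. Theory Appl.} 78:187--225.

\bibitem[Kang and Bansal(2025)]{KB25}
Kang S, Bansal M (2025) Bi-parameterized two-stage stochastic min-max and
min-min mixed integer programs. arXiv:2501.01081.

\bibitem[Kelley(1960)]{Kelley60}
Kelley JE (1960) The cutting-plane method for solving convex programs.
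\emph{J. Soc. Indust. Appl. Math.} 8:703--712.

\bibitem[Meyer(1970)]{Meyer70}
Meyer R (1970) The validity of a family of optimization methods.
\emph{SIAM J. Control} 8:41--54.

\bibitem[Piyavskii(1972)]{Piyavskii72}
Piyavskii SA (1972) An algorithm for finding the absolute extremum of a
function. \emph{USSR Comput. Math. Math. Phys.} 12(4):57--67.

\bibitem[Rahimian and Mehrotra(2024)]{RM24}
Rahimian H, Mehrotra S (2024) Distributionally robust optimization with
decision-dependent polyhedral ambiguity. Preprint, Optimization Online.

\bibitem[Rahimian and Mehrotra(2026)]{RM26}
Rahimian H, Mehrotra S (2026) On the relevance of incorporating decision
dependence in distributional ambiguity. arXiv:2609.33926.

\bibitem[Shubert(1972)]{Shubert72}
Shubert BO (1972) A sequential method seeking the global maximum of a function.
\emph{SIAM J. Numer. Anal.} 9:379--388.

\bibitem[Wets(1985)]{Wets85}
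Wets RJB (1985) On the continuity of the value of a linear program and of
related polyhedral-valued multifunctions. \emph{Math. Programming Stud.}
24:14--29.

\bibitem[Zhang and Sun(2022)]{ZS22}
Zhang S, Sun XA (2022) Stochastic dual dynamic programming for multistage
stochastic mixed-integer nonlinear optimization. \emph{Math. Programming}
196:935--985.

\bibitem[Zou et~al.(2019)]{ZAS19}
Zou J, Ahmed S, Sun XA (2019) Stochastic dual dynamic integer programming.
\emph{Math. Programming} 175:461--502.

\end{thebibliography}

\end{document}
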